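# A graph-theoretic approach to viscosity implicit rules in Hadamard spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study all one-step iterations, explicit or implicit, that can be assembled from finitely many nonexpansive maps with a common fixed point, weighted averages, and a viscosity term $\phi(x_n)$. Such a rule is a labelled graph, and its weights define a random walk. Suppose that the expected numbers of edge crossings have limits, possibly infinite, and that one effective step size varies slowly and is not summable. We prove that the iteration then converges strongly in every Hadamard space, and we identify the limit. For weights asymptotic to powers of $n$, only the non-summability has to be checked. If moreover the viscosity term enters directly in the core of the graph, as in the usual implicit rules, we characterize the rules that always find the intended common fixed point. The criterion is checked by folding the graph. It is strictly weaker for linear maps, and it becomes undecidable when some of the maps are assumed to commute.

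**Keywords:** Viscosity implicit rules · Hadamard spaces · Random walks · Stallings foldings · Undecidability.

## 1 Introduction

Implicit schemes for nonexpansive maps have been developed one formula at a time. The midpoint rule of numerical analysis was turned into a weakly convergent fixed point method in [1]. Xu, Alghamdi and Shahzad [25] obtained strong convergence by averaging each step with the value of a strict contraction $\phi$, and Ke and Ma [10] replaced the midpoint by a general convex combination. Pinto [13] then passed to Hadamard spaces and inserted a second nonexpansive map:

$$x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)\,T\big(\beta_nU(x_n)\oplus(1-\beta_n)x_{n+1}\big).\tag{GIR}$$

He assumes that $\mathrm F:=\mathrm{Fix}(T)\cap\mathrm{Fix}(U)\ne\emptyset$, that $\alpha_n\to0$ and $\sum\alpha_n=\infty$, that both parameter sequences have bounded variation, and that $(\beta_n)$ stays away from $0$ and $1$. He proves, with an explicit rate of metastability, that $(x_n)$ converges to the fixed point of $P_{\mathrm F}\phi$, where $P_{\mathrm F}$ is the metric projection onto $\mathrm F$.

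The position of $U$ in this formula matters. Take $\alpha_n=1/(n+2)$ and replace the argument of $T$ by one of

$$\text{(A)}\ \ \tfrac12x_n\oplus\tfrac12U(x_{n+1}),\qquad \text{(B)}\ \ \tfrac12U(x_n)\oplus\tfrac12U(x_{n+1}),\qquad \text{(C)}\ \ \tfrac12U^2(x_n)\oplus\tfrac12U(x_{n+1}).$$

As we shall see, rule (A) always finds the fixed point of $P_{\mathrm F}\phi$, whereas (B) fails even for linear maps. Rule (C) works for all linear nonexpansive maps on Hilbert spaces, but fails for a nonlinear pair on the real line. We therefore ask: *given any formula of this kind, with weights that may degenerate at different speeds, does the iteration converge, and when is its limit the intended one?*

Our answer has three parts.

1. Under three regularity conditions on an associated random walk, every such rule converges, whatever its shape, provided that the maps have a common fixed point. The limit solves an explicit variational inequality (Theorem 1). For (GIR) this recovers the convergence statement of [13] and also determines the limit in the regimes $\beta_n\to0$ and $\beta_n\to1$.
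2. Suppose in addition that the rule is *centred*, a condition on the place of $\phi(x_n)$ which all the viscosity rules above meet. Then it finds the intended point for all data exactly when a purely equational condition holds (Theorem 2). If no relations between the maps are assumed, this condition is checked by folding a finite graph (Theorem 3).
3. If the maps form two families that commute with each other, no algorithm decides the same question (Theorem 4).

The simplest case of the second part goes back to Bruck [6]: in a strictly convex space, an average of nonexpansive maps with a common fixed point has only common fixed points. General sufficient conditions for convergence in Hilbert spaces were given in [2,15]. They rely on strongly quasi-nonexpansive operators, whereas ours are merely nonexpansive. In Hadamard spaces, an explicit rule for two maps was treated in [8]. Variational inequalities caused by competing small weights are familiar from hierarchical fixed point problems [12]. Recently Sulaver allowed a vanishing implicit weight in one Hilbert space scheme [21]. For another scheme she found sharp thresholds and, in a linear model, the critical limit [20]. We know of no earlier convergence theorem, or necessary and sufficient criterion, for rules of arbitrary shape.

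The proofs are collected after the references.

## 2 Preliminaries

### 2.1 The geodesic setting

Let $C$ be a nonempty closed convex subset of a Hadamard space. We write $(1-s)x\oplus sy$ for the point of the geodesic from $x$ to $y$ at distance $s\,d(x,y)$ from $x$. We have

$$d^2((1-s)x\oplus sy,c)\le(1-s)d^2(x,c)+s\,d^2(y,c)-s(1-s)d^2(x,y).\tag{CN}$$

The quasilinearization function
$$\langle\overrightarrow{xy},\overrightarrow{uv}\rangle:=\tfrac12\big(d^2(x,v)+d^2(y,u)-d^2(x,u)-d^2(y,v)\big)$$
is bounded above by $d(x,y)d(u,v)$, see [4]. We abbreviate

$$[x;c,y]:=2\langle\overrightarrow{xc},\overrightarrow{xy}\rangle=d^2(x,c)+d^2(x,y)-d^2(c,y).$$

Note that $[x;x,y]=0$. Since $[x;c,y]+[y;c',x]=2d^2(x,y)-2\langle\overrightarrow{xy},\overrightarrow{cc'}\rangle$, we get

$$[x;c,y]+[y;c',x]\ \ge\ 2d^2(x,y)-2d(x,y)d(c,c')\ \ge\ d^2(x,y)-d^2(c,c').\tag{1}$$

An *instance* consists of such a set $C$ and nonexpansive maps $T_1,\dots,T_m:C\to C$ with $\mathrm F:=\bigcap_i\mathrm{Fix}(T_i)\neq\emptyset$. Throughout, $\phi:C\to C$ is a strict contraction with factor $\rho<1$.

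### 2.2 Technical lemmas

**Lemma 1 (cf. [19]).** *Let $Y$ be a Hadamard space, $\theta>0$, and $\Psi:Y\to[0,\infty)$ a continuous function such that*
$$\Psi((1-s)x\oplus sy)\le(1-s)\Psi(x)+s\Psi(y)-\theta s(1-s)d^2(x,y)$$
*for all $x,y\in Y$ and $s\in[0,1]$. Then $\Psi$ has a unique minimizer $z$, and $\Psi(z)+\theta d^2(z,y)\le\Psi(y)$ for all $y\in Y$.*

Indeed, taking $s=1/2$ shows that minimizing sequences are Cauchy, and letting $s\to0$ gives the inequality.

For a probability vector $(\lambda_j)$ and points $c_j\in C$, the *barycentre* $\bigoplus_j\lambda_jc_j$ is the minimizer of $\sum_j\lambda_jd^2(\cdot,c_j)$ on $C$. For two points it is the convex combination above. By Lemma 1,

$$x=\bigoplus_j\lambda_jc_j\iff\forall y\in C\ \Big(\sum_j\lambda_j[x;c_j,y]\le0\Big).\tag{2}$$

Adding two such inequalities and using (1) yields

$$d\Big(\bigoplus_j\lambda_jc_j,\ \bigoplus_j\lambda_jc'_j\Big)\le\sum_j\lambda_jd(c_j,c'_j).\tag{3}$$

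**Lemma 2.** *Let $P$ be a substochastic $k\times k$ matrix in which every index leads, along positive entries, to a row of sum less than $1$. Let $\Phi$ be a self-map of a product of $k$ nonempty complete metric spaces with $d(\Phi(y)_i,\Phi(y')_i)\le\sum_jP_{ij}d(y_j,y'_j)$. Then $\Phi$ has a unique fixed point.*

Here all row sums of $P^k$ are less than $1$, so $\Phi^k$ is a strict contraction for the maximum metric.

**Lemma 3 ([24]).** *Let $a_n\ge0$ and $\tau_n\in[0,1]$ satisfy $a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n$. If $\sum\tau_n=\infty$ and $\limsup b_n\le0$, then $a_n\to0$.*

### 2.3 On rules and their random walks

**Definition 1.** A *rule* is a finite directed graph, possibly with loops and multiple edges, whose vertex set $V$ contains three distinct vertices: the output $o$, the input $\iota$ and the anchor $a$. An edge $e$ goes from $e^-$ to $e^+$. It carries a label $S_e\in\{\mathrm{Id},T_1,\dots,T_m\}$ and weights $\lambda_e(n)>0$ for $n\in\mathbb N$. We require the following.

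- For each $n$, the weights of the edges starting at any vertex $v\neq a$ sum to $1$.
- No edge starts at $a$, and $a$ can be reached from every vertex.
- Exactly one edge starts at $\iota$. This *return edge* $r$ ends at $o$ and is labelled $\mathrm{Id}$.

Given an instance, $\phi$ and $x_0\in C$, the rule sets $x_{n+1}:=w_o$, where $w\in C^V$ solves

$$w_\iota=x_n,\qquad w_a=\phi(x_n),\qquad w_v=\bigoplus_{e^-=v}\lambda_e(n)\,S_e(w_{e^+})\quad(v\ne\iota,a).\tag{R}$$

An edge thus points from a variable to a variable that it reads. Compositions and nested averages are expressed by extra vertices, and cycles avoiding $r$ make the rule implicit. For example, (GIR) has one extra vertex $v$ and, besides $r$, the following edges.

| edge | $o\to a$ | $o\to v$ | $v\to\iota$ | $v\to o$ |
|---|---|---|---|---|
| label | $\mathrm{Id}$ | $T$ | $U$ | $\mathrm{Id}$ |
| weight | $\alpha_n$ | $1-\alpha_n$ | $\beta_n$ | $1-\beta_n$ |

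For fixed $n$, consider the random walk that starts at $o$, chooses edges with probabilities $\lambda_e(n)$, and stops at $a$. Let $N_e(n)$ be the expected number of times it crosses $e$. This is $\lambda_e(n)$ times the expected number of visits to $e^-$. The *effective step size* $\gamma_n>0$ is the probability that the walk reaches $a$ before $\iota$. Hence $N_r(n)=(1-\gamma_n)/\gamma_n$. Telescoping along the walk gives, for every $h:V\to\mathbb R$,

$$\sum_eN_e(n)\big(h(e^-)-h(e^+)\big)=h(o)-h(a).\tag{4}$$

**Lemma 4.** *For any prescribed values $w_\iota,w_a\in C$, the remaining equations of (R) have a unique solution. Two such solutions satisfy $d(w_v,w'_v)\le\max\{d(w_\iota,w'_\iota),d(w_a,w'_a)\}$ for all $v$, and*
$$d(w_o,w'_o)\le(1-\gamma_n)d(w_\iota,w'_\iota)+\gamma_nd(w_a,w'_a).$$

We call a rule *regular* if:

- **(R1)** for every edge $e$, the limit $\kappa_e:=\lim_nN_e(n)$ exists in $[0,\infty]$;
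- **(R2)** $\sum\gamma_n=\infty$;
- **(R3)** $|\gamma_{n+1}-\gamma_n|\le\varepsilon_n\gamma_n+c_n$ for some $\varepsilon_n,c_n\ge0$ with $\varepsilon_n\to0$ and $\sum c_n<\infty$.

Condition (R3) is of the type used for Halpern's iteration in [7]. It concerns a single sequence, and nothing is assumed about the variation of the individual weights.

**Lemma 5.** *Suppose that $\lambda_e(n)\sim C_en^{-s_e}$ for every edge $e$, with $C_e>0$ and $s_e\ge0$. Then (R1) and (R3) hold. If all $C_e$ and $s_e$ are rational, one can compute the $\kappa_e$ from them and decide (R2).*

## 3 The analytic perspective

In this section we fix a regular rule and an instance.

### 3.1 The limit problem

An edge is *heavy* if $\kappa_e=\infty$, and *light* otherwise. The *clusters* are the strongly connected components of the graph formed by $V$ and the heavy edges. In the limit, heavy edges become equations. Accordingly, let

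$$K:=\{y\in C^V:\ y_{e^-}=S_e(y_{e^+})\text{ for every heavy edge }e\}.$$

**Lemma 6.** *Every heavy edge lies on a directed cycle of heavy edges. Hence $K=\prod_QK_Q$, where $Q$ ranges over the clusters and $K_Q\subseteq C^Q$. For $y,y'\in K_Q$, the number $d(y_v,y'_v)$ does not depend on $v\in Q$. With this distance and coordinatewise geodesics, $K_Q$ is a Hadamard space.*

The light edges select a point of $K$.

**Definition 2.** An *equilibrium with anchor* $u\in C$ is a point $z\in K$ such that $z_a=u$, $z_\iota=z_o$ and

$$\forall y\in K\ \Big(\sum_{e\text{ light}}\kappa_e\,[z_{e^-};S_e(z_{e^+}),y_{e^-}]\le0\Big).\tag{VI}$$

**Proposition 1.** *For every $u\in C$ there is an equilibrium with anchor $u$.*

The next result extends (VI) to sequences that satisfy the heavy equations only on average. It takes the place of weak compactness, and it does not require the sequence to be asymptotically regular. The use of Banach limits for this purpose follows [16,17].

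A *mean* is a positive linear functional $L$ on $\ell^\infty$ that extends the limit. We call a bounded sequence $(w(n))$ in $C^V$ *$L$-exact* if $w_\iota(n+1)=w_o(n)$ for all $n$, and

$$L\big(d^2(w_{e^-}(n),S_e(w_{e^+}(n)))\big)=0\quad\text{for every heavy }e\ne r.$$

**Proposition 2.** *Let $L$ be a mean, assumed shift invariant if $r$ is heavy. For every equilibrium $z$ and every $L$-exact sequence $(w(n))$,*
$$L\Big(\sum_{e\text{ light}}\kappa_e\,[z_{e^-};S_e(z_{e^+}),w_{e^-}(n)]\Big)\le0.$$

### 3.2 Convergence

**Theorem 1.** *Consider a regular rule, an instance and a strict contraction $\phi$. There is an equilibrium $z$ with $z_a=\phi(z_o)$. For every such $z$ and every $x_0\in C$, the sequence generated by (R) converges to $z_o$.*

For (GIR) this gives three regimes.

**Corollary 1.** *Let $T,U$ form an instance, and let $(\alpha_n),(\beta_n)\subseteq(0,1)$ with $\alpha_n\to0$. Suppose that $\gamma_n=\alpha_n/(\alpha_n+\beta_n-\alpha_n\beta_n)$ satisfies (R2) and (R3), and that*
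$$\ell_0:=\lim\frac{\beta_n}{\alpha_n},\qquad\ell_1:=\lim\frac{1-\beta_n}{\alpha_n}$$
*exist in $[0,\infty]$. Then (GIR) converges to the unique point $q$ described below.*

*(i) If $\ell_0=\ell_1=\infty$, then $q=P_{\mathrm F}\phi(q)$.*

*(ii) If $\ell_0<\infty$, then $q\in\mathrm{Fix}(T)$ and, for all $y\in\mathrm{Fix}(T)$,*
$$\langle\overrightarrow{q\phi(q)},\overrightarrow{qy}\rangle+\ell_0\langle\overrightarrow{qU(q)},\overrightarrow{qy}\rangle\le0.$$

*(iii) If $\ell_1<\infty$, then $q\in\mathrm{Fix}(TU)$ and, for all $y\in\mathrm{Fix}(TU)$,*
$$\langle\overrightarrow{q\phi(q)},\overrightarrow{qy}\rangle+\ell_1\langle\overrightarrow{U(q)q},\overrightarrow{U(q)U(y)}\rangle\le0.$$

*Remark 1.* If $\inf\beta_n>0$, then $|\gamma_{n+1}-\gamma_n|=O(|\alpha_{n+1}-\alpha_n|+\gamma_n|\beta_{n+1}-\beta_n|)$. Also $\gamma_n\ge\alpha_n$. So case (i) contains [13, Theorem 2], with $\sum|\beta_{n+1}-\beta_n|<\infty$ weakened to $\beta_{n+1}-\beta_n\to0$.

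The ultraproduct argument of Avigad and Iovino [3] turns Theorem 1 into a finitary statement. In contrast to [13], the bound is not explicit.

**Corollary 2.** *Fix a regular rule, $b>0$, $\rho<1$, $k\in\mathbb N$ and $f:\mathbb N\to\mathbb N$. There is $\mu\in\mathbb N$ with the following property. For every instance, every $\phi$ with factor $\rho$ and every $x_0$ such that $d(x_0,p),d(\phi(p),p)\le b$ for some $p\in\mathrm F$,*
$$\exists N\le\mu\ \forall i,j\in[N,f(N)]\ \Big(d(x_i,x_j)\le\frac1{k+1}\Big).$$

## 4 The combinatorial perspective

### 4.1 Correctness

A rule is *correct* for an instance if, for every $\phi$ and $x_0$, the iteration converges to the fixed point of $P_{\mathrm F}\phi$.

The *core* of a regular rule is the cluster of $o$. The *core equations* are $y_{e^-}=S_e(y_{e^+})$ for the heavy edges $e$ in the core. The rule is *centred* if every edge ending at $a$ starts in the core and is labelled $\mathrm{Id}$. This is automatic for a rule of the form $x_{n+1}=\alpha_n\phi(x_n)\oplus(1-\alpha_n)(\cdots)$ with no further occurrence of $\phi$.

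The walk enters $a$ exactly once. Hence, for a centred rule,
$$\nu_v:=\sum_{e^-=v,\ e^+=a}\kappa_e$$
defines a probability vector on the core.

**Proposition 3.** *For a centred regular rule and a given instance, the following are equivalent.*

*(a) The rule is correct.*

*(b) For every constant map $\phi$, the limit of $(x_n)$ lies in $\mathrm F$.*

*(c) For every $y\in K$, the barycentre $\bigoplus_v\nu_vy_v$ lies in $\mathrm F$.*

When we quantify over instances, the geometry disappears from this condition. To allow for relations between the maps, let $M$ be a monoid generated by the symbols $T_1,\dots,T_m$. An *$M$-instance* is an instance whose maps satisfy the relations of $M$. The core equations make sense in any set on which $M$ acts.

**Theorem 2.** *A centred regular rule is correct for all $M$-instances if and only if the following holds: for every set $\Sigma$ with an action of $M$ and every solution $(\sigma_v)$ of the core equations in $\Sigma$, the measure $\sum_v\nu_v\delta_{\sigma_v}$ is invariant under each $T_i$.*

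*If this fails, there are an $M$-instance in a Hilbert space and a constant $\phi$ for which the limit is not a common fixed point.*

### 4.2 Folding

Consider the labelled graph formed by the core and its heavy edges, and the following operations, adapted from Stallings [18].

- **(F0)** Identify the two ends of an edge labelled $\mathrm{Id}$, and delete that edge.
- **(F1)** If two edges $e\neq f$ have the same label and $e^+=f^+$, identify $e^-$ with $f^-$ and $e$ with $f$.
- **(F2)** If two edges $e\neq f$ have the same label and $e^-=f^-$, identify $e^+$ with $f^+$ and $e$ with $f$.

Each operation removes an edge. Let $\Gamma$ be a graph obtained by applying (F0) and (F1) as long as possible. Let $\Gamma'$ be obtained in the same way from all three operations. In either graph, the edges labelled $T_i$ define a partial map $e^+\mapsto e^-$ on the vertices.

We call the folded graph *balanced* if these $m$ partial maps are permutations of the whole vertex set and the image of $\nu$ is the uniform distribution. If only one edge ends at $a$, this means that the folded graph is a single vertex with one loop for each $T_i$.

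**Theorem 3.** *Consider a centred regular rule.*

*(i) It is correct for all instances if and only if $\Gamma$ is balanced.*

*(ii) It is correct for all linear nonexpansive maps on Hilbert spaces if and only if $\Gamma'$ is balanced.*

*In either case, a failure is witnessed by an instance in a Euclidean space of dimension at most $|V|$.*

In particular, both properties are decidable for centred rules whose weights are as in Lemma 5, with rational $C_e$ and $s_e$.

*Example 1.* In rules (A), (B) and (C), all edges except $o\to a$ are heavy. Write $x$ for the output and $y$ for the argument of $T$. Besides $x=Ty$, the core equations say
$$\text{(A)}\ \ y=x=Ux,\qquad\text{(B)}\ \ y=Ux,\qquad\text{(C)}\ \ y=Ux=Uy.$$
For (A), the graph $\Gamma$ is a single vertex with both loops. For (B), even $\Gamma'$ has two vertices. For (C), the graph $\Gamma$ has two vertices, which (F2) identifies. A concrete failure of (C) is given by $T=-\mathrm{Id}$, $U=|\cdot|$ and $\phi\equiv x_0=-1$ on $\mathbb R$. Here $x_n=-1$ for all $n$, while $\mathrm F=\{0\}$.

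*Example 2.* Among the regimes of Corollary 1, only (i) is correct for all instances. In (ii) the core has no edge labelled $U$, and in (iii) the graph $\Gamma$ has two vertices. Condition (R2) is also necessary for correctness, see Section 5. Let $\alpha_n\sim n^{-s}$, with $s,t>0$.

- If $\beta_n\sim n^{-t}$, then (GIR) is correct for all instances exactly when $t<s\le t+1$. In particular, $(\alpha_n)$ may be summable.
- If $1-\beta_n\sim n^{-t}$, then (GIR) is correct for all instances exactly when $t<s\le1$.

### 4.3 Commuting maps

No substitute for folding exists once commutation relations are allowed. The proof adapts Mihailova's construction [11].

**Theorem 4.** *There is no algorithm that decides, for a given rule in maps $T_1,\dots,T_k,U_1,\dots,U_k$ (with $k$ part of the input), whether it is correct for all instances in which every $T_i$ commutes with every $U_j$. This holds already for explicit rules $x_{n+1}=\frac1{n+2}\phi(x_n)\oplus\frac{n+1}{n+2}S(x_n)$, where $S$ is a barycentre, with equal weights, of compositions of the maps.*

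## 5 On the role of the hypotheses

None of (R1), (R2), (R3) and $\mathrm F\ne\emptyset$ can be omitted from Theorem 1.

For (R1), apply (GIR) on $\mathbb R$ with $T=\mathrm{Id}$, $U\equiv0$ and $\phi\equiv1$. Then $x_{n+1}=\gamma_n$. The weights can be chosen so that $\gamma_n=\frac12+\frac14\sin\log(n+1)$, which satisfies (R2) and (R3) but has no limit.

For (R2), take any rule with $T_i=\mathrm{Id}$ and $\phi\equiv0$ on $\mathbb R$. Then $x_{n+1}=(1-\gamma_n)x_n$. Whether $\gamma_n=1$ depends only on the graph. So if $\sum\gamma_n<\infty$, then $\prod(1-\gamma_n)>0$ and the limit depends on $x_0$.

For (R3), take $x_{n+1}=\alpha_n-(1-\alpha_n)x_n$ with $\alpha_n=(2+(-1)^n)/(n+4)$; compare [23]. Then $x_{2k+2}=(1-\tau_k)x_{2k}+\tau_k(-\frac12+o(1))$ with $\tau_k\sim2/k$. Hence $x_{2k}\to-\frac12$ and $x_{2k+1}\to\frac12$.

Finally, without a common fixed point even a bounded iteration may fail to converge. Let $A\subseteq\mathbb R^3$ be the closed convex hull of the points $q_k=((-1)^k,2^{1-k},-4^{-k})$, $k\ge0$. Let $T_1=P_A$, and let $T_2,T_3$ be the translations by the basis vectors $\mathbf e_2,\mathbf e_3$. With $\phi\equiv0$ and $j=n+1$, consider the regular rule

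$$x_{n+1}=T_1\Big(\frac{\phi(x_n)+j^4T_2(x_{n+1})+j^5T_3(x_{n+1})}{1+j^4+j^5}\Big).$$

The variational characterization of $P_A$ gives $x_{n+1}=P_A(\xi_j)$, where $\xi_j=j^4\mathbf e_2+j^5\mathbf e_3$. So $x_{n+1}$ minimizes $\frac12\|x\|^2-\langle\xi_j,x\rangle$ on $A$. For $j=2^k$ and $i\ne k$ we have
$$\langle\xi_j,q_k-q_i\rangle=j^5(2^{-i}-2^{-k})^2\ge j^3/4.$$
By convexity, $\langle\xi_j,q_k-x\rangle\ge j^3\|q_k-x\|/(4\operatorname{diam}A)$ for all $x\in A$. At $x=x_j$ the left side is at most $\frac12\|q_k\|^2\le3$. Thus $\|x_{2^k}-q_k\|\to0$, and $(x_n)$ does not converge.

## 6 Final remarks

For a regular rule, the weights affect the limit only through the numbers $\kappa_e$. The infinite ones impose equations, and the finite ones select a solution of those equations. For centred regular rules, correctness in all Hadamard spaces is therefore a combinatorial property.

We leave three questions open. Theorem 1 applies to rules that are not centred, but we have no combinatorial criterion for their correctness. It would be useful to extract an explicit bound in Corollary 2, and to see how it grows with the size of the graph. Lastly, rules that also read $x_{n-1},x_{n-2},\dots$ are not covered by Definition 1.

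## References

1. M. Alghamdi, M. Alghamdi, N. Shahzad, H.-K. Xu. The implicit midpoint rule for nonexpansive mappings. Fixed Point Theory Appl. **2014**:96 (2014)
2. K. Aoyama, F. Kohsaka. Viscosity approximation process for a sequence of quasinonexpansive mappings. Fixed Point Theory Appl. **2014**:17 (2014)
3. J. Avigad, J. Iovino. Ultraproducts and metastability. New York J. Math. **19**:713–727 (2013)
4. I.D. Berg, I.G. Nikolaev. Quasilinearization and curvature of Aleksandrov spaces. Geom. Dedicata **133**:195–218 (2008)
5. M.R. Bridson, A. Haefliger. Metric Spaces of Non-Positive Curvature. Springer (1999)
6. R.E. Bruck. Properties of fixed-point sets of nonexpansive mappings in Banach spaces. Trans. Amer. Math. Soc. **179**:251–262 (1973)
7. Y.J. Cho, S.M. Kang, H. Zhou. Some control conditions on iterative methods. Comm. Appl. Nonlinear Anal. **12**:27–34 (2005)
8. B. Dinis, P. Pinto. Strong convergence for the alternating Halpern-Mann iteration in CAT(0) spaces. SIAM J. Optim. **33**(2):785–815 (2023)
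9. M.I. Freidlin, A.D. Wentzell. Random Perturbations of Dynamical Systems. Springer (1984)
10. Y. Ke, C. Ma. The generalized viscosity implicit rules of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**:190 (2015)
11. K.A. Mihailova. The occurrence problem for direct products of groups. Dokl. Akad. Nauk SSSR **119**:1103–1105 (1958)
12. A. Moudafi, P.-E. Maingé. Towards viscosity approximations of hierarchical fixed-point problems. Fixed Point Theory Appl. **2006**:95453 (2006)
13. P. Pinto. A finitistic approach to a generalized viscosity implicit rule in Hadamard spaces.
14. M.O. Rabin. Recursive unsolvability of group theoretic problems. Ann. of Math. **67**:172–194 (1958)
15. S. Reich, R. Zalas. A modular string averaging procedure for solving the common fixed point problem for quasi-nonexpansive mappings in Hilbert space. Numer. Algorithms **72**:297–323 (2016)
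16. S. Saejung. Halpern's iteration in CAT(0) spaces. Fixed Point Theory Appl. **2010**:471781 (2010)
17. N. Shioji, W. Takahashi. Strong convergence of approximated sequences for nonexpansive mappings in Banach spaces. Proc. Amer. Math. Soc. **125**:3641–3645 (1997)
18. J.R. Stallings. Topology of finite graphs. Invent. Math. **71**:551–565 (1983)
19. K.-T. Sturm. Probability measures on metric spaces of nonpositive curvature. Contemp. Math. **338**:357–390 (2003)
20. E. Sulaver. Sharp vanishing-resolvent thresholds for viscosity equilibrium and split fixed-point iterations. arXiv:2612.09454
21. E. Sulaver. Strong viscosity convergence and weight-dependent rates for countable $W$-mapping systems. arXiv:2612.42517
22. T. Suzuki. Moudafi's viscosity approximations with Meir–Keeler contractions. J. Math. Anal. Appl. **325**:342–352 (2007)
23. T. Suzuki. Reich's problem concerning Halpern's convergence. Arch. Math. **92**:602–613 (2009)
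24. H.-K. Xu. Iterative algorithms for nonlinear operators. J. London Math. Soc. **66**:240–256 (2002)
25. H.-K. Xu, M. Alghamdi, N. Shahzad. The viscosity technique for the implicit midpoint rule of nonexpansive mappings in Hilbert spaces. Fixed Point Theory Appl. **2015**:41 (2015)

## Proof of Lemma 4

By (3), the right-hand sides of (R) define a self-map of $C^{V\setminus\{\iota,a\}}$ that satisfies the estimate of Lemma 2, with $P$ the matrix of transition probabilities. Every vertex leads to $\{\iota,a\}$, so there is a unique solution.

For two solutions, the function $h(v):=d(w_v,w'_v)$ satisfies $h(v)\le\sum_{e^-=v}\lambda_e(n)h(e^+)$ for $v\ne\iota,a$. Iterating, $h(v)$ is at most the expected value of $h$ at the vertex where a walk from $v$ first meets $\{\iota,a\}$. This gives both estimates. ∎

## Proof of Lemma 5

If $e^-$ cannot be reached from $o$, then $N_e(n)=0$. On the reachable vertices, add an edge from $a$ to $o$ with weight $1$. The resulting chain is irreducible, and its stationary distribution $\pi_n$ satisfies
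$$N_e(n)=\lambda_e(n)\,\pi_n(e^-)/\pi_n(a).$$
By the Markov chain tree theorem [9, Chapter 6], $\pi_n(v)$ is proportional to the sum, over all spanning trees directed towards $v$, of the product of the weights of their edges.

So $N_e(n)$ is a quotient of polynomials in the weights with positive coefficients. It is therefore asymptotic to a positive multiple of a power of $n$, and both the multiple and the power can be read off from the $C_e$ and $s_e$. The same holds for $\gamma_n=1/(1+N_r(n))$, and in particular $\gamma_{n+1}/\gamma_n\to1$. All the claims follow. ∎

## Proof of Lemma 6

Let $e$ be heavy, and let $A$ be the set of vertices reachable from $e^+$ along heavy edges. Apply (4) to the indicator function of $A$. The sums of the $N_f(n)$ over the edges $f$ leaving $A$ and over those entering $A$ differ by at most $1$. The first sum is bounded in $n$, so no heavy edge enters $A$. Hence $e^-\in A$, and $e$ lies on a heavy cycle.

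For $y,y'\in K_Q$ and a heavy edge $e$ in $Q$, we have $d(y_{e^-},y'_{e^-})\le d(y_{e^+},y'_{e^+})$. Going around cycles shows that all these distances are equal. By uniqueness of geodesics, $S_e$ then maps $(1-s)y_{e^+}\oplus sy'_{e^+}$ to $(1-s)y_{e^-}\oplus sy'_{e^-}$.

So $K_Q$ is closed under coordinatewise geodesics. It is complete, and it contains the constant families with value in $\mathrm F$. Any coordinate thus maps it isometrically onto a nonempty closed convex subset of $C$. ∎

## Proof of Proposition 1

Call an edge *positive* if $\kappa_e>0$. Let $B$ be the set of vertices from which $a$ cannot be reached along positive edges. It is a union of clusters, and no positive edge leaves it. Apply (4) to the indicator function of $B$ and let $n\to\infty$. This shows that $o\notin B$ and that no positive edge enters $B$.

Set $z_a:=u$, and set $z_v:=p$ on $B$ for a fixed $p\in\mathrm F$. The edges starting in $B$ then contribute $0$ to (VI).

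For each remaining cluster $Q$, let $E_Q$ be the set of positive light edges starting in $Q$. Put $\kappa_Q:=\sum_{e\in E_Q}\kappa_e$, which is positive. Given $y$ in the product of these spaces $K_Q$, extended by $y_a=u$, let $\Phi(y)_Q$ be the minimizer on $K_Q$ of
$$\eta\mapsto\sum_{e\in E_Q}\kappa_e\,d^2(\eta_{e^-},S_e(y_{e^+})).$$
By Lemma 6 and Lemma 1 with $\theta=\kappa_Q$, it exists and satisfies

$$\sum_{e\in E_Q}\kappa_e\,[\Phi(y)_{e^-};S_e(y_{e^+}),\eta_{e^-}]\le0\qquad(\eta\in K_Q).\tag{5}$$

Add (5) for $y$ and for $y'$, each tested at the other minimizer. By (1),
$$d(\Phi(y)_Q,\Phi(y')_Q)\le\sum_{e\in E_Q}\frac{\kappa_e}{\kappa_Q}\,d(y_{e^+},y'_{e^+}).$$
Edges ending at $a$ contribute nothing on the right, and each of these clusters leads to $a$ along positive edges. By Lemma 2, $\Phi$ has a fixed point. We use it to define the remaining coordinates of $z$. Summing (5) over $Q$ gives (VI).

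It remains to arrange $z_\iota=z_o$. If $r$ is heavy, this is one of the equations defining $K$. If $0<\kappa_r<\infty$, then $\{\iota\}$ is a cluster outside $B$ and $\Phi(y)_\iota=y_o$. If $\kappa_r=0$, then (4) shows that no positive edge ends at $\iota$, so we may redefine $z_\iota$ as $z_o$. ∎

## Proof of Proposition 2

Put $\Psi(y):=\sum_{e\text{ light}}\kappa_ed^2(y_{e^-},S_e(z_{e^+}))$ for $y\in C^V$. By (VI), $\Psi(z)\le\Psi(y)$ for all $y\in K$.

*Step 1: every $L$-exact sequence satisfies $\Psi(z)\le L(\Psi(w(n)))$.* Let
$$R_v(c):=L\big(d^2(w_v(n),c)\big),\qquad \delta_e(n):=d\big(w_{e^-}(n),S_e(w_{e^+}(n))\big).$$
For every heavy edge $e$ and every $c\in C$,

$$R_{e^-}(S_e(c))\le R_{e^+}(c).\tag{6}$$

For $e=r$ this follows from shift invariance. For $e\neq r$ it follows from $d(w_{e^-},S_e(c))\le\delta_e+d(w_{e^+},c)$, the boundedness of the sequence, and $L(\delta_e)^2\le L(\delta_e^2)=0$.

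By (CN) and Lemma 1, $R_v$ has a unique minimizer $y_v$, and $d^2(y_v,c)\le R_v(c)$ for all $c$. From (6),
$$\min R_{e^-}\le R_{e^-}(S_e(y_{e^+}))\le\min R_{e^+}.$$
Since $e$ lies on a heavy cycle, both inequalities are equalities. Uniqueness of the minimizer gives $y_{e^-}=S_e(y_{e^+})$. Thus $y\in K$, and
$$\Psi(z)\le\Psi(y)\le\sum_{e\text{ light}}\kappa_eR_{e^-}(S_e(z_{e^+}))=L(\Psi(w(n))).$$

*Step 2: for $s\in(0,1)$, the sequence $w^s_v(n):=(1-s)z_v\oplus sw_v(n)$ is $L$-exact.* We have $w^s_\iota(n+1)=w^s_o(n)$ because $z_\iota=z_o$. By (6), the number $\Delta_v:=R_v(z_v)$ is constant on each cluster.

Let $e\ne r$ be heavy, and put $c:=S_e(w^s_{e^+})$, suppressing $n$. Then
$$d(z_{e^-},c)\le s\,d(z_{e^+},w_{e^+}),\qquad d(w_{e^-},c)\le\delta_e+(1-s)\,d(z_{e^+},w_{e^+}).$$
By (CN),
$$L\big(d^2(w^s_{e^-},c)\big)\le(1-s)s^2\Delta_{e^+}+s(1-s)^2\Delta_{e^+}-s(1-s)\Delta_{e^-}=0.$$

*Step 3.* Apply Step 1 to $w^s$ and use (CN):
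$$\Psi(z)\le(1-s)\Psi(z)+s\,L(\Psi(w(n)))-s(1-s)\sum_{e\text{ light}}\kappa_e\Delta_{e^-}.$$
Subtract $(1-s)\Psi(z)$, divide by $s$ and let $s\to0$. We obtain
$$\Psi(z)+\sum_{e\text{ light}}\kappa_e\Delta_{e^-}-L(\Psi(w(n)))\le0,$$
which is the claim. ∎

## Proof of Theorem 1

Assume first that $\phi\equiv u$ is constant, and let $z$ be any equilibrium with anchor $u$. Let $w=w(n)$ be the solution of (R) at step $n$. Fix $p\in\mathrm F$ and put $b:=\max\{d(x_0,p),d(u,p)\}$. By Lemma 4 and induction, $d(w_v(n),p)\le b$ for all $v$ and $n$. We keep the notation $\delta_e(n)$ of the previous proof.

*Step 1: two recursive inequalities.* Let $y\in C^V$. Write (2) at each vertex $v\neq\iota,a$ with test point $y_v$, multiply by the expected number of visits to $v$, and sum. This gives
$$\sum_{e\ne r}N_e(n)\,[w_{e^-};S_e(w_{e^+}),y_{e^-}]\le0.$$
Put $D_v:=d^2(w_v,y_v)$. By (4) and $N_r(n)=(1-\gamma_n)/\gamma_n$,
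$$\sum_{e\ne r}N_e(n)(D_{e^-}-D_{e^+})=\frac{D_o-(1-\gamma_n)D_\iota}{\gamma_n}-D_a.$$
With $\Theta_e:=[w_{e^-};S_e(w_{e^+}),y_{e^-}]-D_{e^-}+D_{e^+}$, we deduce

$$D_o\le(1-\gamma_n)D_\iota+\gamma_n\Big(D_a-\sum_{e\ne r}N_e(n)\Theta_e\Big).\tag{7}$$

Note that $\Theta_e=\delta_e^2+D_{e^+}-d^2(S_e(w_{e^+}),y_{e^-})$. For $y\equiv p$, nonexpansiveness gives $\Theta_e\ge\delta_e^2$, and so

$$d^2(x_{n+1},p)\le(1-\gamma_n)d^2(x_n,p)+\gamma_n\Big(b^2-\sum_{e\ne r}N_e(n)\delta_e^2(n)\Big).\tag{8}$$

For $y=z$, inequality (1) and nonexpansiveness give $\Theta_e\ge-[z_{e^-};S_e(z_{e^+}),w_{e^-}]$. This bracket vanishes if $e$ is heavy or $e=r$. Since $D_a=0$ and $z_\iota=z_o$, inequality (7) yields

$$d^2(x_{n+1},z_o)\le(1-\gamma_n)d^2(x_n,z_o)+\gamma_nb_n,\tag{9}$$

with the bounded sequence
$$b_n:=\sum_{e\text{ light}}N_e(n)\,[z_{e^-};S_e(z_{e^+}),w_{e^-}(n)].$$

*Step 2: the mean.* For $n\le J$ put $\omega_{J,n}:=\gamma_n\prod_{k=n+1}^J(1-\gamma_k)$. By (R2), as $J\to\infty$ we have $\omega_{J,n}\to0$ for each $n$, and
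$$\sum_{n\le J}\omega_{J,n}=1-\prod_{k\le J}(1-\gamma_k)\to1.$$
Choose a nonprincipal ultrafilter $\mathcal U$ along which $d^2(x_{J+1},z_o)$ tends to its limit superior. Then
$$L(h):=\lim_{J\to\mathcal U}\sum_{n\le J}\omega_{J,n}h_n$$
is a mean. Iterating (9) gives

$$\limsup_nd^2(x_n,z_o)\le L(b_n).\tag{10}$$

Iterating (8) gives $\sum_{n\le J}\omega_{J,n}N_e(n)\delta_e^2(n)\le b^2$ for every $e\ne r$. If $N_e(n)\to\infty$, this forces $L(\delta_e^2)=0$. So $(w(n))$ is $L$-exact.

Suppose that $r$ is heavy. Then $\gamma_n\to0$, and $\gamma_n<1$ for all $n$. For $n<J$, condition (R3) gives

$$\begin{aligned}|\omega_{J,n+1}-\omega_{J,n}|&=|\gamma_{n+1}-\gamma_n+\gamma_n\gamma_{n+1}|\prod_{k=n+2}^J(1-\gamma_k)\\&\le\frac{\varepsilon_n+\gamma_{n+1}}{1-\gamma_{n+1}}\,\omega_{J,n}+c_n\prod_{k=n+2}^J(1-\gamma_k).\end{aligned}$$

Sum over $n<J$ and let $J\to\infty$. The first part tends to $0$, being a weighted average of a null sequence. The second tends to $0$ by dominated convergence. Since also $\omega_{J,0}\to0$ and $\omega_{J,J}=\gamma_J\to0$, summation by parts shows that $L$ is shift invariant.

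Proposition 2 therefore applies. As $N_e(n)\to\kappa_e<\infty$ for light edges, it gives $L(b_n)\le0$. By (10), $x_n\to z_o$.

*Step 3: general $\phi$.* We use Suzuki's reduction [22]. Fix $x_0$, let $(x_n^u)$ be the iteration with constant anchor $u$, and let $\Lambda(u)$ be its limit, which exists by Proposition 1 and Step 2. By Lemma 4 and induction, $d(x_n^u,x_n^{u'})\le d(u,u')$. Hence $\Lambda$ is nonexpansive and $\Lambda\phi$ has a fixed point $q$. An equilibrium $z$ with anchor $\phi(q)$ has $z_o=\Lambda(\phi(q))=q$, so that $z_a=\phi(z_o)$.

Now let $z$ be any equilibrium with $z_a=\phi(z_o)=:u$, and put $a_n:=d(x_n,x_n^u)$. By Lemma 4,
$$a_{n+1}\le(1-\gamma_n)a_n+\gamma_n\rho\,d(x_n,z_o)\le\big(1-(1-\rho)\gamma_n\big)a_n+\gamma_n\rho\,d(x_n^u,z_o).$$
Since $x_n^u\to z_o$, Lemma 3 gives $a_n\to0$. Thus $x_n\to z_o$. ∎

## Proof of Corollary 1

The walk visits $o$ on average $1/\alpha_n$ times. The expected numbers of crossings of $o\to a$, $o\to v$, $v\to\iota$ and $v\to o$ are therefore
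$$1,\qquad\frac{1-\alpha_n}{\alpha_n},\qquad\frac{(1-\alpha_n)\beta_n}{\alpha_n},\qquad\frac{(1-\alpha_n)(1-\beta_n)}{\alpha_n},$$
with limits $1,\infty,\ell_0,\ell_1$. The third number also equals $N_r(n)$, which gives the formula for $\gamma_n$. So the rule is regular. At most one of $\ell_0,\ell_1$ is finite.

The equations defining $K$ are as follows.

- In case (i), $y_o=y_v=y_\iota\in\mathrm F$.
- In case (ii), $y_o=y_v\in\mathrm{Fix}(T)$.
- In case (iii), $y_o=y_\iota\in\mathrm{Fix}(TU)$ and $y_v=U(y_o)$.

In cases (ii) and (iii), (VI) is the stated inequality for $q=z_o$. In case (i) it says that $[q;\phi(q),y]\le0$ for all $y\in\mathrm F$, which by Lemma 1 means $q=P_{\mathrm F}\phi(q)$. Theorem 1 gives existence, convergence and hence uniqueness. ∎

## Proof of Corollary 2

Suppose that for each $\mu$ there are data for which no $N\le\mu$ works. By Lemma 4 and induction, all points $w_v(n)$ lie within distance $b/(1-\rho)$ of the respective point $p$.

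Take the ultralimit of the sets $C$, with base points $p$, along a nonprincipal ultrafilter on the indices $\mu$. It is a Hadamard space [5, II.3.10], and the maps induce an instance and a contraction on it. The inequalities (2) pass to the limit, so the limit sequence is generated by the same rule. For every $N$, its diameter on $[N,f(N)]$ is at least $1/(k+1)$. This contradicts Theorem 1. ∎

## Proof of Proposition 3

Clearly (a) implies (b).

Assume (c). Let $q=P_{\mathrm F}\phi(q)$ and $u=\phi(q)$. Define $z\in K$ by $z_a=u$ and $z_v=q$ for $v\ne a$. For $y\in K$, Lemma 1 and (c) give
$$\sum_v\nu_vd^2(y_v,u)\ge d^2\Big(\bigoplus_v\nu_vy_v,u\Big)\ge d^2(q,u).$$
So the constant family $q$ minimizes the left side on the factor of $K$ belonging to the core. By Lemmas 1 and 6, $\sum_v\nu_v[q;u,y_v]\le0$. This is (VI) for $z$, since the edges not ending at $a$ contribute $0$. Theorem 1 now gives (a).

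Assume (b). Given $y\in K$, let $u:=\bigoplus_v\nu_vy_v$, and let $z$ be an equilibrium with anchor $u$. By Theorem 1 and (b), $q:=z_o$ lies in $\mathrm F$. By Lemma 6, the function $h(v):=d^2(z_v,q)$ is constant on clusters. In particular $z_v=q$ on the core. Heavy edges contribute nothing to (4) for this $h$, so in the limit
$$\sum_{e\text{ light}}\kappa_e\big(h(e^-)-h(e^+)\big)=-d^2(u,q).$$
Test (VI) with the constant family $q$, and use
$$[z_{e^-};S_e(z_{e^+}),q]\ge d^2(z_{e^-},S_e(z_{e^+}))+h(e^-)-h(e^+).$$
We obtain
$$\sum_{e\text{ light}}\kappa_e\,d^2(z_{e^-},S_e(z_{e^+}))\le d^2(u,q).$$
The edges ending at $a$ already contribute $d^2(u,q)$ to the left side. Every other light edge with $\kappa_e>0$ therefore satisfies $z_{e^-}=S_e(z_{e^+})$, and it drops out of (VI).

For the given $y$, inequality (VI) now reads
$$d^2(q,u)+\sum_v\nu_vd^2(q,y_v)\le\sum_v\nu_vd^2(u,y_v).$$
Since $u$ minimizes $\sum_v\nu_vd^2(\cdot,y_v)$, it follows that $u=q\in\mathrm F$. ∎

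## Proof of Theorem 2

Assume the invariance condition. Consider an $M$-instance and $y\in K$, and let $c=\bigoplus_v\nu_vy_v$. The condition applied to $\Sigma=C$ gives
$$\sum_v\nu_vd^2(T_ic,y_v)=\sum_v\nu_vd^2(T_ic,T_iy_v)\le\sum_v\nu_vd^2(c,y_v).$$
Hence $T_ic=c$ for every $i$, and the rule is correct by Proposition 3.

Conversely, let $(\sigma_v)$ solve the core equations in a set $\Sigma$ with an action of $M$. Let $C$ be the cone of nonnegative vectors in $\ell^2(\Sigma)$, and define
$$(g\xi)(\tau):=\Big(\sum_{\sigma:\ g\sigma=\tau}\xi(\sigma)^2\Big)^{1/2}\qquad(g\in M,\ \xi\in C).$$
This is an action of $M$, because $(g\xi)^2$ is the push-forward of the measure $\xi^2$. It fixes $0$. It is nonexpansive by the reverse triangle inequality on each fibre $\{\sigma:g\sigma=\tau\}$. So we have an $M$-instance.

The basis vectors satisfy $g\mathbf e_\sigma=\mathbf e_{g\sigma}$. Setting $y_v=\mathbf e_{\sigma_v}$ on the core and $y_v=0$ elsewhere thus defines a point of $K$. Its barycentre is $\xi=\sum_v\nu_v\mathbf e_{\sigma_v}$.

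Suppose that the limit of the iteration lies in $\mathrm F$ for every constant $\phi$. By Proposition 3, $T_i\xi=\xi$ for every $i$. Then $T_i$ maps the finite support of $\xi$ onto itself. It therefore permutes the support, and it preserves the values of $\xi$ there. This is the required invariance. ∎

## Proof of Theorem 3

(i) In any instance, a solution of the core equations takes the same value at vertices identified by (F0) or (F1). So it induces a solution of the equations given by the edges of $\Gamma$. If $\Gamma$ is balanced, the measure $\sum_v\nu_v\delta_{y_v}$ is then invariant under each $T_i$. Correctness follows as in the first paragraph of the previous proof.

Conversely, let $\Sigma$ consist of the vertices of $\Gamma$ and one extra point $*$, so that $|\Sigma|\le|V|$. Extend the partial maps to $\Sigma$ by letting all undefined values be $*$. The images of the core vertices solve the core equations in $\Sigma$.

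Suppose that the rule is correct for the instance built from $\Sigma$ in the previous proof. Then each $T_i$ permutes the support of the image of $\nu$ and preserves its masses. This support does not contain $*$. Since $\Gamma$ is strongly connected, the support is the whole vertex set of $\Gamma$, and all masses are equal. So $\Gamma$ is balanced.

(ii) For linear maps, comparing $y\in K$ with the zero family in Lemma 6 shows that all $y_v$ in the core have the same norm. If $T_iy_v=T_iy_{v'}=y_{v''}$ for core vertices $v,v',v''$, then
$$\big\|\tfrac12(y_v+y_{v'})\big\|\ge\|y_{v''}\|=\|y_v\|=\|y_{v'}\|.$$
By strict convexity, $y_v=y_{v'}$. So solutions also respect (F2), and sufficiency follows as in (i).

For necessity, note that the partial maps of $\Gamma'$ are injective. On the Euclidean space with basis indexed by the vertices of $\Gamma'$, define linear maps by $\mathbf e_\sigma\mapsto\mathbf e_{T_i\sigma}$ where $T_i\sigma$ is defined, and $\mathbf e_\sigma\mapsto0$ otherwise. These maps have norm at most $1$, and the basis vectors solve the core equations.

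If the rule is correct for them, then by Proposition 3 they fix the image of $\nu$, regarded as a vector. Each partial map is then defined on the support of this vector, permutes the support, and preserves the masses. Strong connectivity shows again that $\Gamma'$ is balanced. ∎

## Proof of Theorem 4

By the Adian–Rabin theorem [14], no algorithm decides whether a finite presentation $G=\langle g_1,\dots,g_l\mid\mathcal R\rangle$ defines the trivial group.

Given such a presentation, let $A=\{g_1^{\pm1},\dots,g_l^{\pm1}\}$, regarded as an alphabet. We may assume that the relators are nonempty words in $A$. Write $\bar w$ for the formal inverse of a word $w$. Let $M=A^*\times A^*$ be the product of two free monoids, generated by $T_c=(c,1)$ and $U_c=(1,c)$ for $c\in A$. The $M$-instances are exactly the instances in which every $T_c$ commutes with every $U_{c'}$. Put
$$\mathcal W:=\{(c,c),\ (c\bar c,1):c\in A\}\cup\{(R,1):R\in\mathcal R\},$$
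and consider the rule
$$x_{n+1}=\frac1{n+2}\,\phi(x_n)\oplus\frac{n+1}{n+2}\Big(\bigoplus_{W\in\mathcal W}\frac1{|\mathcal W|}W(x_n)\Big).$$

Here $\gamma_n=1/(n+2)$, and $N_e(n)\ge(n+1)/|\mathcal W|$ for every edge other than $o\to a$. So the rule is regular and centred, with $\nu$ concentrated at $o$. A solution of the core equations amounts to a point fixed by every $W\in\mathcal W$. By Theorem 2, the rule is correct for all $M$-instances if and only if, in every action of $M$ on a set, every such point is fixed by $M$. We show that this holds exactly when $G$ is trivial.

Suppose that $G$ is nontrivial, and let $M$ act on $G$ by $(w,w')h=wh(w')^{-1}$. The identity element is fixed by $\mathcal W$ but not by every $T_c$.

Suppose that $G$ is trivial, and let $\sigma$ be a point fixed by $\mathcal W$ in some action of $M$. Write $g\approx g'$ if $g\sigma=g'\sigma$, so that $gW\approx g$ for all $g\in M$ and $W\in\mathcal W$. For words $w,w'$ and a letter $c$,
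$$(wc,w')\approx(wc\bar c,w'\bar c)\approx(w,w'\bar c).$$
By induction, $(w_1w_2,1)\approx(w_1,\bar w_2)$ for all words $w_1,w_2$. If $R$ is a relator or a word $c\bar c$, it follows that
$$(w_1w_2,1)\approx(w_1,\bar w_2)\approx(w_1R,\bar w_2)\approx(w_1Rw_2,1).$$
Two words are equal in $G$ exactly when they are connected by insertions and deletions of such words $R$. As $G$ is trivial, we get $(c,1)\approx(1,1)$ for every letter $c$, and also $(1,c)\approx(\bar c,1)\approx(1,1)$. So $\sigma$ is fixed by all the generators of $M$. ∎
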